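\documentclass{amsart}
\usepackage{amssymb,bm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\abs}[1]{\lvert#1\rvert}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\inner}[1]{\langle#1\rangle}
\newcommand{\real}{\mathbb{R}}
\newcommand{\PSLQe}{\texttt{PSLQ}$_\varepsilon$}

\begin{document}

\title[PSLQ with Empirical Data]{A Short Proof of the Error Bound for PSLQ with Empirical Data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{Primary 11A05, 11Y16}
\keywords{Integer relation, PSLQ, empirical data}

\begin{abstract}
Suppose that the PSLQ algorithm is run, in exact arithmetic and with a positive stopping threshold, on a small lower trapezoidal perturbation of the hyperplane matrix of a real unit vector $\bm\alpha$. Feng, Chen and Wu bounded the inner product of $\bm\alpha$ with the integer vector that the algorithm returns.

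We give a short, self-contained proof of their theorem, based on a determinant identity and the angle between two vectors. It yields absolute constants in place of theirs, which depend on the dimension and on the last coordinate of $\bm\alpha$. The same argument gives their error control strategy for empirical data, with a weaker requirement on the input accuracy.
\end{abstract}

\maketitle

\section{Introduction}

Given $\bm\alpha\in\real^n$, the \emph{integer relation} problem asks for a nonzero $\bm m\in\mathbb Z^n$ orthogonal to $\bm\alpha$. The standard tools are the LLL algorithm \cite{LLL}, the HJLS algorithm \cite{HJLS} and the PSLQ algorithm \cite{FBA}; see \cite{CSV} for a common description of the last two in terms of lattices.

In applications one has only an approximation of $\bm\alpha$. The usual rule of thumb is that a relation with $d$-digit coefficients calls for at least $nd$ digits of input \cite[Section 2]{BB}. Feng, Chen and Wu \cite{FCW} gave a rigorous guarantee on the output. Their algorithm \PSLQe{} starts from a lower trapezoidal matrix within $\varepsilon_3$ of the hyperplane matrix of the unit vector $\bm\alpha$, and stops when a certain entry falls below $\varepsilon_2$. Their main theorem \cite[Theorem 3.8]{FCW} states that, in exact arithmetic and for $\varepsilon_3<\alpha_n/(2\sqrt{(n-2)\alpha_n^2+1})$, the output $\bm m$ satisfies
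\begin{equation}\label{eq:FCW}
\abs{\inner{\bm\alpha,\bm m}}<C\,(\norm{\bm m}\varepsilon_3+\alpha_n\varepsilon_2),
\qquad
C=\frac{2\bigl(\sqrt{(n-2)\alpha_n^2+1}+\alpha_n\bigr)}{\alpha_n}.
\end{equation}
From it they derive a rule for choosing the input accuracy and the stopping threshold \cite[Theorem 4.2]{FCW}.

The proof in \cite{FCW} is the only earlier one that we know. It first follows an auxiliary ratio through each subroutine of the algorithm. It then inverts a square block of the hyperplane matrix explicitly, computes the norm of the inverse, perturbs the inverse, and bounds from below the last coordinate of a perturbed normal vector. The error control rule needs, in addition, an entry-by-entry perturbation analysis of the hyperplane matrix.

In this paper, we replace the first of these steps by a determinant identity and dispense with all the others. Let $\bm u$ be a unit vector orthogonal to the columns of the input matrix. Firstly, we append $\bm m$ to that matrix and take the determinant. This expresses $\inner{\bm u,\bm m}$ through the entry tested by the algorithm and a product of diagonal entries, and the product never increases. Secondly, since the hyperplane matrix has orthonormal columns, the sine of the angle between $\bm u$ and $\bm\alpha$ is at most $\varepsilon_3$. Under the hypotheses of \eqref{eq:FCW}, these two facts give the stronger bound
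\[
\abs{\inner{\bm\alpha,\bm m}}<\norm{\bm m}\varepsilon_3+2\varepsilon_2 ;
\]
see Theorem \ref{thm:main}. Finally, a different estimate of the same angle gives the error control rule.

The use of $\bm u$, and the idea of bounding $\inner{\bm u,\bm m}$ by a monotone quantity, come from \cite{FCW}; our product turns out to be their ratio, up to a constant factor. That such products do not increase is the familiar observation behind the termination of LLL \cite{LLL}. The angle estimate is an elementary instance of the $\sin\theta$ bounds of Davis and Kahan \cite{DK} and Wedin \cite{Wedin}. Everything we need is proved below.

\section{Preliminaries}\label{sec:pre}

As in \cite{FCW}, all data are real and all arithmetic is exact. Let $n\ge2$. We write $\norm{\cdot}$ for the Euclidean norm, and $\norm{\cdot}_2\le\norm{\cdot}_F$ for the spectral and Frobenius norms. The vectors $\bm\alpha$, $\bar{\bm\alpha}$, $\bm u$ are rows, while $\bm m$ and the standard basis vectors $\bm e_j$ are columns. An $n\times(n-1)$ matrix is \emph{lower trapezoidal} if its $(i,j)$ entry vanishes for $j>i$.

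For $\bm\alpha\in\real^n$ with $\alpha_n\ne0$, put $s_j=(\alpha_j^2+\cdots+\alpha_n^2)^{1/2}$. The \emph{hyperplane matrix} $\bm H_\alpha$ is the lower trapezoidal matrix whose $(j,j)$ entry is $s_{j+1}/s_j$ and whose $(i,j)$ entry is $-\alpha_i\alpha_j/(s_js_{j+1})$ for $i>j$. Rescaling $\bm\alpha$ does not change it, and we keep the normalization $\norm{\bm\alpha}=1$ of \cite{FCW}. The next fact is standard \cite{FBA}.

\begin{lemma}\label{lem:orth}
The square matrix $(\bm H_\alpha\mid\bm\alpha^T)$ is orthogonal.
\end{lemma}

\begin{proof}
Let $\bm c_j$ be the $j$-th column of $\bm H_\alpha$ and let $\bm a_j=(0,\dots,0,\alpha_j,\dots,\alpha_n)^T/s_j$. Then
\[
s_j\bm c_j=s_{j+1}\bm e_j-\alpha_j\bm a_{j+1},\qquad
s_j\bm a_j=\alpha_j\bm e_j+s_{j+1}\bm a_{j+1},
\]
so $(\bm c_j,\bm a_j)$ is a rotation of the pair $(\bm e_j,\bm a_{j+1})$. For $j=n-1,\dots,1$ in turn, these rotations carry the orthonormal basis $\bm e_1,\dots,\bm e_{n-1},\bm a_n$ to $\bm c_1,\dots,\bm c_{n-1},\bm a_1=\bm\alpha^T$.
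\end{proof}

We now recall \PSLQe{} \cite[Algorithm 5]{FCW}. Its input is a lower trapezoidal matrix $\bm G$ with nonzero diagonal entries, a threshold $\varepsilon_2>0$ and a parameter $\gamma>2/\sqrt3$. Starting from $\bm H=(h_{i,j})=\bm G$, it repeats the following steps.
\begin{enumerate}
\item \emph{Size reduction.} Subtract from each row integer multiples of the rows above it, so that $\abs{h_{i,j}}\le\abs{h_{j,j}}/2$ for $i>j$.
\item \emph{Test.} Stop if $\abs{h_{n,n-1}}<\varepsilon_2$.
\item \emph{Swap.} Exchange rows $r$ and $r+1$, where $r$ maximizes $\gamma^r\abs{h_{r,r}}$.
\item \emph{Corner.} If $r\le n-2$, rotate columns $r$ and $r+1$ to make $\bm H$ lower trapezoidal again.
\end{enumerate}
The row operations accumulate to a unimodular matrix $\bm A$, and the rotations to an orthogonal matrix $\bm Q$. The output $\bm m$ is the $(n-1)$-th column of $\bm A^{-1}$. Thus
\begin{equation}\label{eq:state}
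\bm A\bm G\bm Q=\bm H,\qquad \bm A\bm m=\bm e_{n-1}.
\end{equation}

Size reduction does not change the diagonal. A swap with $r=n-1$ replaces the last diagonal entry by $h_{n,n-1}$, which is nonzero because the algorithm did not stop. For $r\le n-2$, steps (3) and (4) change the diagonal only within the block in rows and columns $r,r+1$, where they act by
\begin{equation}\label{eq:block}
\begin{pmatrix}\eta&0\\ \beta&\lambda\end{pmatrix}
\longmapsto
\begin{pmatrix}\delta&0\\ \eta\beta/\delta&-\eta\lambda/\delta\end{pmatrix},
\qquad \delta=\sqrt{\beta^2+\lambda^2}.
\end{equation}
In particular, the diagonal entries stay nonzero.

\section{Analysis of the \PSLQe{} Algorithm}

\subsection{A Determinant Identity}

For a lower trapezoidal matrix $\bm L=(l_{i,j})$, define
\[
P(\bm L)=\abs{l_{1,1}\,l_{2,2}\cdots l_{n-2,n-2}},
\]
with $P(\bm L)=1$ if $n=2$. Note that the last diagonal entry is left out.

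\begin{lemma}\label{lem:mono}
No iteration of \PSLQe{} increases $P(\bm H)$.
\end{lemma}

\begin{proof}
A swap with $r=n-1$ affects no factor of $P(\bm H)$. The map \eqref{eq:block} preserves the product of the two diagonal entries up to sign, so $P(\bm H)$ changes only if $r=n-2$, and it is then multiplied by $\delta/\abs\eta$. In \eqref{eq:block} we always have $\abs\beta\le\abs\eta/2$ by size reduction and $\abs\lambda\le\abs\eta/\gamma$ by the choice of $r$. Hence
\begin{equation}\label{eq:drop}
\delta/\abs\eta\le\sqrt{1/4+1/\gamma^2}<1.\qedhere
\end{equation}
\end{proof}

The next theorem relates the output to the entry that the algorithm tests.

\begin{theorem}\label{thm:id}
Let $\bm G$ be any input matrix of \PSLQe, let $\bm g$ be its last column, and let $\bm u$ be a unit vector with $\bm u\bm G=\bm0$. Then the final matrix $\bm H$ and the output $\bm m$ satisfy
\[
\abs{\inner{\bm u,\bm m}}
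=\frac{P(\bm H)}{P(\bm G)}\sqrt{u_{n-1}^2+u_n^2}\;\frac{\abs{h_{n,n-1}}}{\norm{\bm g}}
<\frac{\varepsilon_2}{\norm{\bm g}}.
\]
\end{theorem}

\begin{proof}
If $\bm L$ is lower trapezoidal, then $(\bm L\mid\bm e_n)$ is triangular, and so is $(\bm L\mid\bm e_{n-1})$ once its last two rows are exchanged. Therefore
\[
\abs{\det(\bm L\mid\bm e_n)}=P(\bm L)\abs{l_{n-1,n-1}},\qquad
\abs{\det(\bm L\mid\bm e_{n-1})}=P(\bm L)\abs{l_{n,n-1}}.
\]
The columns of $\bm G$ are a basis of the hyperplane orthogonal to $\bm u$, so there is $V>0$ with $\abs{\det(\bm G\mid\bm x)}=V\abs{\inner{\bm u,\bm x}}$ for all $\bm x$. Taking $\bm x=\bm e_{n-1}$ and $\bm x=\bm e_n$ gives
\[
V\sqrt{u_{n-1}^2+u_n^2}=P(\bm G)\norm{\bm g}.
\]
Taking $\bm x=\bm m$ and using \eqref{eq:state}, where $\abs{\det\bm A}=\abs{\det\bm Q}=1$, gives
\[
V\abs{\inner{\bm u,\bm m}}=\abs{\det(\bm H\mid\bm e_{n-1})}=P(\bm H)\abs{h_{n,n-1}}.
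\]
The identity is the quotient of these two equations. The inequality follows from Lemma \ref{lem:mono} and the stopping test.
\end{proof}

\subsection{Perturbation Analysis}

Let $\bm\alpha$ be a unit vector making an angle $\theta\in[0,\pi]$ with $\bm u$. Then $\bm\alpha-(\cos\theta)\bm u$ has length $\sin\theta$, so the Cauchy--Schwarz inequality and Theorem \ref{thm:id} give
\begin{equation}\label{eq:angle}
\abs{\inner{\bm\alpha,\bm m}}<\norm{\bm m}\sin\theta+\frac{\varepsilon_2}{\norm{\bm g}}.
\end{equation}
This leads directly to the main theorem. Part (ii) is \cite[Theorem 3.8]{FCW}, where $\bm G$ is written $\overline{\bm H}_\alpha$.

\begin{theorem}\label{thm:main}
Let $\bm\alpha\in\real^n$ be a unit vector with $\alpha_n\ne0$, and let $\bm G$ be a lower trapezoidal $n\times(n-1)$ matrix.
\begin{enumerate}
\item[(i)] If $\bm G$ has nonzero diagonal entries and $\Delta=\norm{\bm G-\bm H_\alpha}_2<1$, then the output $\bm m$ of \PSLQe{} on $\bm G$ with threshold $\varepsilon_2$ satisfies
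\[
\abs{\inner{\bm\alpha,\bm m}}<\norm{\bm m}\Delta+\frac{\varepsilon_2}{1-\Delta}.
\]
\item[(ii)] If $\norm{\bm G-\bm H_\alpha}_F<\varepsilon_3<\alpha_n/(2\sqrt{(n-2)\alpha_n^2+1})$, then the hypotheses of \textup{(i)} hold and, with $C$ as in \eqref{eq:FCW},
\[
\abs{\inner{\bm\alpha,\bm m}}<\norm{\bm m}\varepsilon_3+2\varepsilon_2
<C\,(\norm{\bm m}\varepsilon_3+\alpha_n\varepsilon_2).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
(i) By Lemma \ref{lem:orth}, we have $\norm{\bm u\bm H_\alpha}^2+\cos^2\theta=1$. Since $\bm u\bm G=\bm 0$,
\[
\sin\theta=\norm{\bm u\bm H_\alpha}=\norm{\bm u(\bm H_\alpha-\bm G)}\le\Delta .
\]
The last column of $\bm H_\alpha$ has length $1$, so $\norm{\bm g}\ge1-\Delta$. Now apply \eqref{eq:angle}.

(ii) The hypothesis gives $0\le\Delta<\varepsilon_3<\alpha_n/2\le1/2$. The diagonal entries of $\bm H_\alpha$ are $s_{j+1}/s_j\ge\alpha_n>\Delta$, so those of $\bm G$ are nonzero. The first inequality now follows from (i), and the second from $C\ge C\alpha_n>2$.
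\end{proof}

\section{Application to Empirical Data}

\subsection{Error Control}

Suppose now that the input is the hyperplane matrix of an approximation $\bar{\bm\alpha}$ of $\bm\alpha$. Then the angle in \eqref{eq:angle} can be estimated from the data, without comparing the two hyperplane matrices.

\begin{theorem}\label{thm:control}
Let $\bm\alpha\in\real^n$ be a unit vector, and let $\bar{\bm\alpha}\in\real^n$ have $\bar\alpha_n\neq0$. The output $\bm m$ of \PSLQe{} on $\bm H_{\bar\alpha}$ with threshold $\varepsilon_2$ satisfies
\[
\abs{\inner{\bm\alpha,\bm m}}<\norm{\bm m}\,\norm{\bm\alpha-\bar{\bm\alpha}}+\varepsilon_2 .
\]
\end{theorem}

\begin{proof}
By Lemma \ref{lem:orth}, we may apply \eqref{eq:angle} with $\bm u=\bar{\bm\alpha}/\norm{\bar{\bm\alpha}}$ and $\norm{\bm g}=1$. Here $\sin\theta$ is the distance from $\bm\alpha$ to the line $\real\bar{\bm\alpha}$, which is at most $\norm{\bm\alpha-\bar{\bm\alpha}}$.
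\end{proof}

\begin{corollary}\label{cor:control}
In the setting of Theorem \ref{thm:control}, let $\varepsilon>0$, and suppose that $\norm{\bm\alpha-\bar{\bm\alpha}}<\varepsilon_1$ and $\norm{\bm m}<M$. Then $\abs{\inner{\bm\alpha,\bm m}}<\varepsilon$ whenever $M\varepsilon_1+\varepsilon_2\le\varepsilon$. In particular, this holds for the choice of \cite[Theorem 4.2]{FCW},
\[
\varepsilon_1<\frac{\varepsilon}{16MCn^{3/2}},\qquad
\varepsilon_2<\frac{\varepsilon}{2C\alpha_n}.
\]
\end{corollary}

\begin{proof}
The first claim is immediate. The displayed condition on $\varepsilon_1$ forces $C>0$, hence $\alpha_n>0$ and $C\ge C\alpha_n>2$. So $M\varepsilon_1$ and $\varepsilon_2$ are both less than $\varepsilon/2$.
\end{proof}

For instance, one may take $\varepsilon_1=\varepsilon/(2M)$ and $\varepsilon_2=\varepsilon/2$, which allows an input error $8Cn^{3/2}$ times as large as in \cite{FCW}. Two further assumptions made there, that $\alpha_n$ is a coordinate of largest modulus and that $\bm\alpha$ has an integer relation, are not needed.

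\subsection{Some Remarks}

The following remarks are not used in the proofs above.

For $\bm G=\bm H_\alpha$, the identity of Theorem \ref{thm:id} and Lemma \ref{lem:mono} give
\[
\abs{\inner{\bm\alpha,\bm m}}\le\sqrt{\alpha_{n-1}^2+\alpha_n^2}\;\abs{h_{n,n-1}}.
\]
Neither uses the stopping test, so this holds after every iteration, with $\bm m$ defined by \eqref{eq:state}. This is \cite[Theorem 3.1]{FCW}. The ratio followed in its original proof is $\abs{z_n/h_{n-1,n-1}}$, where $\bm z=\bm u\bm A^{-1}$. Taking $\bm x=\bm A^{-1}\bm e_n$ in the proof of Theorem \ref{thm:id} shows that this ratio equals $P(\bm H)/V$.

The bound on the number of iterations in \cite[Theorem 3.2]{FCW} is a separate result, which we do not reprove. That the algorithm does stop follows from the usual potential argument \cite{LLL}. By \eqref{eq:drop}, both new diagonal entries in \eqref{eq:block} have modulus at least $\abs\lambda$, and a swap with $r=n-1$ brings in an entry of modulus at least $\varepsilon_2$. So $\prod_j\abs{h_{j,j}}^{n-j}$ stays above a positive constant. Yet each iteration multiplies it by at most $\sqrt{1/4+1/\gamma^2}<1$: the factor is $\delta/\abs\eta$ if $r\le n-2$, and at most $1/2$ if $r=n-1$.

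The error bounds use the swap rule only through the inequality $\abs\lambda\le\abs\eta/\gamma$ at $r=n-2$. The multi-pair rule of \cite[Section 6]{BB} selects disjoint pairs of rows greedily, in decreasing order of $\gamma^r\abs{h_{r,r}}$. It also ensures this inequality, because position $n-1$, if examined before position $n-2$, is selected and excludes it. Disjoint pairs act on disjoint diagonal blocks. Hence, if \PSLQe{} uses this rule and keeps its initial size reduction, all our error bounds hold whenever it stops.

\subsection{Examples}

Let $\bm v=(3/5,4/5)$, so that $\bm H_v=(0.8,-0.6)^T$. Size reduction turns this matrix into $(0.8,0.2)^T$, with $\bm m=(1,-1)^T$. One more iteration gives $(0.2,0)^T$, with $\bm m=(4,-3)^T$.

\begin{example}[The constants]
Neither coefficient $1$ in Theorem \ref{thm:control} can be replaced by a smaller absolute constant. For $\bm\alpha=\bar{\bm\alpha}=\bm v$ and any $\varepsilon_2>0.2$, we get $\abs{\inner{\bm\alpha,\bm m}}=0.2$. Next, for $0<t<1$, take $\bar{\bm\alpha}=\sqrt{1-t^2}\,\bm v$ and $\bm\alpha=\bar{\bm\alpha}+t\,(4/5,-3/5)$. For any $\varepsilon_2\le0.2$, we get $\abs{\inner{\bm\alpha,\bm m}}=5t=\norm{\bm m}\norm{\bm\alpha-\bar{\bm\alpha}}$.
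\end{example}

\begin{example}[The factor $1/\norm{\bm g}$]
Take $\bm\alpha=\bm u=\bm v$, $\bm G=0.9\,\bm H_v$, $\varepsilon_2=0.19$ and $\varepsilon_3=0.2$, so that Theorem \ref{thm:main}(ii) applies. The algorithm stops at the first test with $h_{2,1}=0.18$, whereas $\abs{\inner{\bm u,\bm m}}=0.2>\varepsilon_2$. So the factor $1/\norm{\bm g}$ in Theorem \ref{thm:id} cannot be dropped. The proof of \cite[Theorem 3.8]{FCW} uses $\abs{\inner{\bm u,\bm m}}\le\varepsilon_2$, obtained by applying to $\bm G$ a result proved for exact hyperplane matrices. That step needs this small correction; as we have shown, the theorem is true as stated.
\end{example}

\section{Discussion and Conclusion}

The output error of \PSLQe{} has two sources, which are the two terms of \eqref{eq:angle}. One is the angle between the true hyperplane and the hyperplane spanned by the input. The other is the distance from $\bm m$ to the latter, and a determinant computes it exactly. For perturbations of norm at most $1/2$, neither costs a factor depending on $n$ or $\alpha_n$.

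As in \cite{FCW}, the results assume that the iterations are carried out exactly, and they bound $\abs{\inner{\bm\alpha,\bm m}}$ in terms of the norm of the vector actually returned. They do not bound that norm. To conclude that $\bm m$ is an exact relation, one still needs a lower bound on the nonzero values of $\abs{\inner{\bm\alpha,\bm m}}$ for integer vectors of that size.

\end{document}
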